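# How Large Are the Learnable Subclasses of an Enumerable Class?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Menzel and Stephan asked whether an infinite class must have an infinite subclass that is easy to learn, and gave counterexamples for classes of functions. We answer the question, qualitatively and quantitatively, for learning languages from positive data. There is an infinite recursively enumerable class of which every learner identifies only finitely many members. This is impossible for classes enumerable without repetitions, although their learnable subclasses may all have density zero. Indexed families always have a learnable subclass of positive upper density, but no fixed density can be guaranteed. Coin tosses remove all three obstacles: with probability at least $1-\varepsilon$, a probabilistic learner identifies a subclass of upper density at least $1-\varepsilon$. We also give the corresponding classification for behaviourally correct learning, with and without anomalies.

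## 1 Introduction

In the model of Gold [10], a learner reads the elements of an unknown language and has to converge to a grammar for it. Gold showed that even the class of regular languages cannot be learned in this way. Such a result says that every learner fails somewhere. It leaves open how much of the class can be learned.

Jain, Menzel and Stephan [11] asked whether difficult classes have large easy subclasses, as infinite recursively enumerable (r.e.) sets have infinite recursive subsets. For function learning their answers were mostly negative. In particular, they used approximations to a generic set to build an infinite uniformly recursive class with no infinite finitely learnable subclass [11, Theorem 4.2].

We study their question for languages, without assuming that the given class is learnable. We list the class without repetitions as $L_0,L_1,\ldots$ and count how many of the first $N$ languages are learned. The answer depends on how the list is given. It may provide decision procedures (an *indexed* numbering), grammars (a *Friedberg* numbering), or grammars in the limit (a *limiting* numbering). Every infinite r.e. class has a limiting numbering.

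The main result is the following table. Ex denotes explanatory learning. $\mathrm{BC}^m$ and $\mathrm{BC}^*$ denote behaviourally correct learning with at most $m\ge 0$ errors and with finitely many errors. The numbers refer to the theorems below.

| Numbering | Ex | $\mathrm{BC}^m$ | $\mathrm{BC}^*$ | Probabilistic Ex |
|---|---|---|---|---|
| indexed | positive (4.4, 5.6) | nearly all (4.3) | nearly all (4.3) | nearly all (4.1) |
| Friedberg | sublinear (4.5, 5.5) | sublinear (4.5, 5.5) | nearly all (4.3) | nearly all (4.1) |
| limiting | finite (5.3) | finite (5.3) | positive (4.4, 5.6) | nearly all (4.1) |

- *Nearly all:* for every numbering and every $\varepsilon>0$, some learner succeeds on a set of upper density at least $1-\varepsilon$. In the last column this happens with probability at least $1-\varepsilon$.
- *Positive:* positive upper density can always be reached, but for every $\varepsilon>0$ there is a numbering on which no learner exceeds $\varepsilon$.
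- *Sublinear:* for every numbering and every recursive $g(N)=o(N)$, some learner learns at least $g(N)$ of the first $N$ languages for infinitely many $N$. On some numbering, however, every learner has density zero.
- *Finite:* on some numbering every learner learns only finitely many languages.

Proposition 5.7 shows that "nearly all" cannot be improved to density one, to lower density or to probability one. The subclass identified by a probabilistic learner depends on its coins. Thus the last column concerns a different question from that of Pitt [16], where each target must be learned with a prescribed probability.

For nonrecursive learners an infinite learnable subclass always exists, since Ramsey's theorem yields an infinite antichain or monotone sequence of languages. The effective content of the related Ginsburg–Sands theorem is studied in [4]. The learnability of infinite one-one families closed under a given equivalence relation is studied in [3], and the size of learnable classes under effective measure and category in [8].

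The closest predecessor of Theorem 4.1 is due to Cervelle, Gaudelier and Patey [7, Proposition 3.3], who find infinite antichains in trees by choosing randomly among disjoint candidates. We apply their idea to whole blocks of languages and control the loss with a limit measure. The negative results develop the use of generic limit points in [11]. Theorem 5.6 also uses the probabilistic construction of generics due to Kurtz and Kautz [13,14].

## 2 Preliminaries

**Notation 2.1.** $W_e$ is the $e$-th r.e. set and $W_{e,t}$ is its finite part enumerated in $t$ steps. $K$ is the halting problem and $K'$ is its jump. We freely use the Limit Lemma: an $A'$-recursive function is the pointwise limit of an $A$-recursive approximation.

For $X\subseteq\mathbb N$, let $[X]_\ell$ be the class of sets that agree with $X$ below $\ell$. A *clopen* class is a finite union of such classes and is always given by a finite description. A number $\ell$ *separates* $X_0,\ldots,X_{N-1}$ if the classes $[X_i]_\ell$ are pairwise disjoint.

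The *upper density* of $I\subseteq\mathbb N$ is $\limsup_N |I\cap[0,N)|/N$. The *lower density* uses $\liminf$. For an infinite sequence $R$, the prefix of length $n$ is $R[n]$.

**Definition 2.2 (Learning from Text)** [6,10]**.** A *text* for $L$ is an infinite sequence listing exactly the elements of $L$, possibly with pauses. A *learner* is a total recursive function from finite sequences to indices.

A learner *Ex-learns* $L$ if, on every text for $L$, its outputs converge to an index of $L$. It *$\mathrm{BC}^m$-learns* $L$ if, on every text, almost all its outputs $e$ satisfy $|W_e\triangle L|\le m$. For $\mathrm{BC}^*$ one requires only that $W_e\triangle L$ be finite. A learner from *informant* reads the characteristic function of $L$ instead, and can simulate a learner from text.

**Definition 2.3 (Probabilistic Learners).** A *probabilistic learner* $M$ has access to a sequence $R$ of fair coin tosses and is total for every $R$. Probabilities refer to the single random choice of the learner $M^R$.

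**Definition 2.4 (Numberings).** A *numbering* is an infinite sequence $L_0,L_1,\ldots$ of pairwise distinct languages. It is

- *indexed* [1] if $\{(i,x):x\in L_i\}$ is recursive;
- *Friedberg* [9] if this set is r.e.;
- *limiting* if $L_i=W_{h(i)}$ for a $K$-recursive function $h$.

Each condition implies the next. The *success set* of a learner, under a given criterion, is the set of $i$ such that it learns $L_i$.

**Remark 2.5.** In a uniformly r.e. sequence with repetitions, the positions of first occurrences form a $K$-r.e. set. So every infinite r.e. class has a limiting numbering. Similarly, every infinite uniformly recursive class has an indexed numbering.

Conversely, adding $\mathbb N$ to the range of a limiting numbering gives an r.e. class. Indeed, let $h_s$ be a recursive approximation to $h$. For each pair $(i,s)$, enumerate $W_{h_s(i)}$, and enumerate everything once some $t>s$ with $h_t(i)\ne h_s(i)$ appears.

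**Remark 2.6 (Locking Sequences)** [5,12]**.** If $M$ Ex-learns $L$, there is a finite sequence $\sigma$ over $L$ such that $W_{M(\sigma)}=L$ and $M(\sigma\tau)=M(\sigma)$ for all $\tau$ over $L$. If $M$ $\mathrm{BC}^*$-learns $L$, there is a $\sigma$ over $L$ such that $W_{M(\sigma\tau)}\triangle L$ is finite for all $\tau$ over $L$. Both facts also hold for nonrecursive learners.

## 3 Selectors

Every finite part of a characteristic function can be read off a text in the limit. All our positive results use this through the following notion.

**Definition 3.1.** A *selector* for a numbering is a sequence $C_0,C_1,\ldots$ of clopen classes. It *selects* $j$ if $L_j\in C_j$ and $L_j\notin C_i$ for all $i<j$.

**Proposition 3.2.** *Fix a limiting numbering and a selector. The class of selected languages is*

(a) *Ex-learnable, if the selector is $K$-recursive;*

(b) *$\mathrm{BC}^*$-learnable, if the selector is $K'$-recursive;*

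(c) *$\mathrm{BC}^0$-learnable, if the selector is $K'$-recursive and the numbering is indexed.*

**Proof.** Let $j$ be selected. Let $\sigma$ be the prefix of length $s$ of a text for $L_j$, and let $D$ be the set of numbers in $\sigma$. For every fixed clopen $C$ and all large $s$, we have $D\in C$ iff $L_j\in C$.

(a) Take recursive approximations $C_{i,s}$ and $h_s$. Output $h_s(i)$ for the least $i\le s$ with $D\in C_{i,s}$, and output $0$ if there is none. For large $s$ this $i$ is $j$ and the output is $h(j)$.

(b) Now the approximation $C_{i,s}$ is $K$-recursive, so (a) gives a $K$-recursive Ex-learner $M$. Let $M_t$ be a recursive approximation to $M$. On input $\sigma$, output an index of $\bigcup_t W_{M_t(\sigma),t}$. This set is a finite variant of $W_{M(\sigma)}$.

(c) The relation "$C_i=E$" is $\Sigma^0_3$. It therefore holds iff, for some $w$, an r.e. set obtained effectively from $(i,E,w)$ is infinite. Coding these triples gives a recursive list $(i_n,E_n,P_n)$, with $i_n\le n$ and $P_n$ r.e., such that:

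- if $P_n$ is infinite, then $E_n=C_{i_n}$;
- for every $i$ there is an $n$ with $i_n=i$ and $P_n$ infinite.

Put $H_n=\bigcap\{L_k:k\le n,\ D\subseteq L_k\}$, where the empty intersection is $\mathbb N$. These sets are uniformly recursive. The learner outputs an index of
$$\bigcup\{H_n: D\in E_n\text{ and }P_n\text{ has an element above }s\}.$$
For $n\ge j$ we have $H_n\subseteq L_j$. Each $n<j$ eventually stops contributing, because either $P_n$ is finite or $L_j\notin C_{i_n}=E_n$.

Finally, fix $n$ with $i_n=j$ and $P_n$ infinite. For large $s$ this $n$ contributes, and every $L_k$ with $k\le n$ that contains $D$ also contains $L_j$. Then $H_n=L_j$, and the hypothesis is correct. ∎

## 4 Large Learnable Subclasses

For a fixed numbering, a clopen class $U$ and $N\ge1$, write
$$\#_N(U)=|\{i<N:L_i\in U\}|,\qquad \mu_N(U)=\#_N(U)/N.$$
There are only countably many clopen classes. Hence every increasing sequence of numbers $N$ has a subsequence along which all $\mu_N(U)$ converge. We call the resulting function $\mu$ a *limit measure*. It is finitely additive. If $\mu(U)<\delta$, then $\mu_N(U)<\delta$ for infinitely many $N$.

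**Theorem 4.1.** *For every limiting numbering and every rational $\varepsilon>0$ there is a probabilistic learner whose Ex-success set has upper density at least $1-\varepsilon$ with probability at least $1-\varepsilon$. The learner is obtained effectively from $\varepsilon$ and a program for the numbering.*

**Proof.** Let $\delta\le\min(\varepsilon,1)/2$ be a power of $1/2$. We build a selector in rounds $t=0,1,\ldots$, using $K$ and the coins. At the start of a round, the classes $C_i$ with $i<n$ are defined and $U$ is their union. Initially $n=0$. Round $t$ uses $m_t=2^{t+1}/\delta^2$ candidates.

1. Put $N_0=n$. For $k=1,\ldots,m_t$, search for $N_k>N_{k-1}$ such that $N_{k-1}\le\delta N_k$ and $\mu_{N_k}(U)<\delta$.
2. Find an $\ell$ that separates all $L_i$ with $i<N_{m_t}$. Put $V_k=\bigcup\{[L_i]_\ell:N_{k-1}\le i<N_k\}$.
3. Choose $k\in\{1,\ldots,m_t\}$ uniformly at random. Put $C_i=\emptyset$ for $n\le i<N_{k-1}$ and $C_i=[L_i]_\ell$ for $N_{k-1}\le i<N_k$. Continue with $n=N_k$.

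Every $i$ in the chosen block with $L_i\notin U$ is selected. So at least $(1-2\delta)N_k$ numbers below $N_k$ are selected. It remains to bound the probability that some search runs forever.

Fix a limit measure $\mu$, which is used only in the analysis. Let $X_t$ be the measure of the class $V_k$ chosen in round $t$, or $0$ if that round is never completed. The candidates of a round are pairwise disjoint, so $\mathbb E[X_t]\le1/m_t$. Hence $\mathbb E[\sum_tX_t]\le\delta^2$.

By Markov's inequality, $\sum_tX_t<\delta$ with probability at least $1-\delta$. In this event, every $U$ that occurs has $\mu(U)<\delta$, so every search succeeds.

To remove $K$, run the construction for $s$ steps with the stage-$s$ approximation to $K$, always using the same coin sequence. Let $C_{i,s}$ be the value assigned to $C_i$, or $\emptyset$ if none is assigned. In the event above, $C_{i,s}$ converges to $C_i$ for every $i$. The learner of Proposition 3.2(a), applied to this approximation, has the required property. ∎

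In particular, coin tosses overcome the counterexample in [11, Theorem 4.2]. Recall that a function is *finitely learned* if the learner issues exactly one hypothesis on it and this hypothesis is correct.

**Corollary 4.2.** *Let $f_0,f_1,\ldots$ be a uniformly recursive sequence of distinct functions and let $\varepsilon>0$. Some probabilistic learner, with probability at least $1-\varepsilon$, finitely learns $f_i$ for a set of $i$ of upper density at least $1-\varepsilon$.*

**Proof.** The graphs form an indexed numbering, so the construction needs no oracle. A finite part of the input function decides whether its graph lies in $C_i$. The learner tests $C_0,C_1,\ldots$ in turn and outputs a program for $f_i$ at the first $i$ that passes. ∎

We turn to deterministic learners. If a limit measure can be computed, it can replace the coins.

**Theorem 4.3.** *Let $\varepsilon>0$. Every Friedberg numbering has a $\mathrm{BC}^*$-learner, and every indexed numbering has a $\mathrm{BC}^0$-learner, whose success set has upper density at least $1-\varepsilon$.*

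**Proof.** We first show that a Friedberg numbering has a $K'$-computable limit measure. For finite $D$ let ${\uparrow}D=\{X:D\subseteq X\}$. For rational $q$, the condition $\mu_N({\uparrow}D)>q$ is r.e.

List all pairs $(D_e,q_e)$ and let $P_0$ be the set of positive integers. Given the r.e. set $P_e$, ask $K'$ whether
$$\{N\in P_e:\mu_N({\uparrow}D_e)>q_e\}$$
is infinite. If so, let $P_{e+1}$ be this set. Otherwise let $P_{e+1}=P_e$.

Choose increasing numbers $N_e\in P_e$ and a limit measure $\mu$ along a subsequence. A positive answer implies $\mu({\uparrow}D_e)\ge q_e$, and a negative answer implies $\mu({\uparrow}D_e)\le q_e$. Thus $K'$ computes $\mu({\uparrow}D)$ to any precision. By inclusion and exclusion, it does so for every clopen class.

Now run the construction of Theorem 4.1, but in step 3 use $K'$ to find a $k$ with $\mu(V_k)<2/m_t$. Then always $\mu(U)<2\delta^2\le\delta$, so every round is completed. The selector is $K'$-recursive, and Proposition 3.2(b) and (c) apply. ∎

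The next two proofs each use a case distinction that the learner does not have to decide.

**Theorem 4.4.** *Every indexed numbering has an Ex-learner, and every limiting numbering has a $\mathrm{BC}^*$-learner, whose success set has positive upper density.*

**Proof.** The languages are uniformly $A$-recursive, with $A=\emptyset$ and $A=K$ respectively. By Proposition 3.2 it suffices to find a suitable $A'$-recursive selector.

**Case 1.** *There are $j$ and a rational $c>0$ such that, for every $\ell$, we have $\mu_N([L_j]_\ell)>c$ for infinitely many $N$.*

Suppose that the $C_i$ with $i<n$ are defined and that their union $U$ omits $L_j$. Find $\ell$ with $[L_j]_\ell\cap U=\emptyset$. Then find $N>\max(j,2(n+1)/c)$ with $\mu_N([L_j]_\ell)>c$, and let $\ell'$ separate $L_0,\ldots,L_{N-1}$.

For $n\le i<N$ put $C_i=[L_i]_{\ell'}$, except that $C_j=\emptyset$. The new union still omits $L_j$. Every $i\ne j$ in this range with $L_i\in[L_j]_\ell$ is selected, and there are at least $cN-n-1\ge cN/2$ of them. Repeating this step gives an $A$-recursive selector.

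**Case 2.** *Case 1 fails.*

For every $j$ there is an $\ell$ with $\mu_N([L_j]_\ell)\le2^{-j-2}$ for almost all $N$. By increasing $\ell$ to exclude finitely many other languages, we obtain
$$|\{i<N:i\ne j,\ L_i\in[L_j]_\ell\}|\le2^{-j-2}N\quad\text{for all }N.$$
The oracle $A'$ can find such an $\ell$. Put $C_j=[L_j]_\ell$. For every $N$, at most $\sum_j2^{-j-2}N=N/2$ numbers below $N$ are not selected. ∎

For Friedberg numberings, $K$ cannot in general verify the bound in Case 2. It can still verify such bounds for classes closed under supersets, and this suffices for every sublinear rate.

**Theorem 4.5.** *Let $g$ be a recursive function with $g(N)/N\to0$. For every Friedberg numbering there is a learner that Ex-learns at least $g(N)$ of $L_0,\ldots,L_{N-1}$ for infinitely many $N$. In particular, every class with a Friedberg numbering has an infinite Ex-learnable subclass.*

**Proof.** We may assume $g\ge1$. Call a clopen class *upper* if it is closed under supersets. Call an upper class $V$ *thin with bound $b$* if $\#_N(V)\le b\,g(N)$ for all $N$.

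For upper $V$, the condition $L_i\in V$ is r.e. Hence $K$ decides whether $V$ is thin with bound $b$. The whole space is not thin. We build a $K$-recursive selector in rounds, each starting with the $C_i$ for $i<n$ already defined.

**Case 1.** *For every $c$ there are a thin $V$ and an $N$ with $\#_N(V)>c\,g(N)$.*

We maintain a thin class $U$, with a known bound $b$, that contains all $C_i$ defined so far. Initially $U=\emptyset$. Using $K$, find a thin $V$, a bound for it, and an $N$ with
$$\#_N(V)>(b+n+1)g(N).$$
At least $g(N)$ numbers $i\in[n,N)$ satisfy $L_i\in V-U$. Let $\ell$ separate $L_0,\ldots,L_{N-1}$ and put $C_i=[L_i]_\ell\cap V$ for $n\le i<N$. All those numbers are selected. Continue with $U\cup V$ and the sum of the two bounds.

**Case 2.** *There is an integer $c\ge1$ such that no upper class $V$ with $\#_N(V)>c\,g(N)$ for some $N$ is thin.*

We maintain an upper class $V$ that is not thin and is disjoint from all $C_i$ defined so far. Initially $V$ is the whole space. Find an $N$ with
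$$\#_N(V)>(c+n+1)g(N).$$
Choose $\ell$ so that it separates $L_0,\ldots,L_{N-1}$ and membership in $V$ depends only on numbers below $\ell$. Write $D_i=L_i\cap[0,\ell)$.

Order the $i\in[n,N)$ with $L_i\in V$ by increasing size of $D_i$. Let $I$ consist of the first $g(N)$ of them and $J$ of the rest. Put
$$V'=\bigcup_{j\in J}{\uparrow}D_j.$$
Then $V'\subseteq V$. Since $|J|>c\,g(N)$, the class $V'$ is not thin.

For $i\in I$ and $j\in J$, the sets $D_i,D_j$ are distinct and $|D_i|\le|D_j|$. So $D_j\not\subseteq D_i$, and $[L_i]_\ell$ is disjoint from $V'$. Put $C_i=[L_i]_\ell$ for $i\in I$ and $C_i=\emptyset$ for the other $i\in[n,N)$. Every member of $I$ is selected. Continue with $V'$.

In both cases Proposition 3.2(a) gives the learner. The last assertion follows by taking $g(N)=\lceil\sqrt N\rceil$. ∎

## 5 Classes without Large Learnable Subclasses

All our counterexamples consist of cuts in the rationals. Identify $\mathbb N$ recursively with $\mathbb Q$, and for a real $\alpha$ let $Q_\alpha=\{q\in\mathbb Q:q<\alpha\}$.

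**Definition 5.1 (Generic Reals).** An open set $O\subseteq\mathbb R$ is *$A$-r.e.* if it is the union of an $A$-r.e. set of rational open intervals. Its boundary is $\partial O$. A real is *$A$-generic* if it lies on the boundary of no $A$-r.e. open set. It is *weakly generic* if it lies in every dense r.e. open set.

There is a weakly generic real $\gamma$ for which $Q_\gamma$ is r.e. [15, Section 1.8]. We fix one. The next result confines the cuts that a learner identifies to a boundary.

**Proposition 5.2.** *Let $M$ be a learner and $m\in\mathbb N$.*

(a) *There is a $K$-r.e. open $O$ such that $\alpha\in\partial O$ whenever $M$ Ex-learns $Q_\alpha$.*

(b) *There is a $K'$-r.e. open $O$ such that $\alpha\in\partial O$ whenever $M$ $\mathrm{BC}^*$-learns $Q_\alpha$.*

(c) *There is a $K$-r.e. open $O$ such that $r\in\partial O$ whenever $r$ is rational and $M$ $\mathrm{BC}^m$-learns $Q_{r+\gamma}$. This holds even for learning from informant.*

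**Proof.** (a) Call a rational interval $(a,b)$ a *trap* if there is a $\sigma$ over $Q_a$ such that $b\in W_{M(\sigma)}$ and $M(\sigma\tau)=M(\sigma)$ for all $\tau$ over $Q_b$. The union $O$ of the traps is $K$-r.e.

If $\alpha$ lies in a trap, then $M$ fails on the texts for $Q_\alpha$ that start with $\sigma$. Now suppose that $M$ learns $Q_\alpha$, with locking sequence $\sigma$. Then $\alpha\notin O$. Every rational interval $(a,b)$ with $\sigma$ over $Q_a$ and $b<\alpha$ is a trap. Hence $\alpha\in\partial O$.

(b) Require instead, for some $\sigma$ over $Q_a$, that $W_{M(\sigma\tau)}-Q_b$ be infinite for all $\tau$ over $Q_b$. For fixed $\sigma$ this condition is $\Pi^0_2$, so the union of the traps is $K'$-r.e. The rest of the argument is unchanged.

(c) Let $M$ read informants. For a binary string $\tau$, let $I_\tau$ be the interior of the interval of those $\beta$ for which $\tau$ is a prefix of the characteristic function of $Q_\beta$. Define
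$$U_n=\{\beta:\text{for some }\tau\text{ with }|\tau|\ge n,\ \beta\in I_\tau\text{ and }W_{M(\tau)}\text{ has at least }m+1\text{ elements above }\beta\}.$$
These open sets are uniformly r.e. Let $O'$ be the union of all rational intervals that are disjoint from some $U_n$. It is $K$-r.e.

Suppose that $M$ learns $Q_\alpha$, where $\alpha=r+\gamma$. The real $\alpha$ is weakly generic, and in particular irrational. Every sufficiently long prefix $\tau$ of its informant satisfies $\alpha\in I_\tau$ and $|W_{M(\tau)}\triangle Q_\alpha|\le m$. Thus $\alpha\notin U_n$ for large $n$.

For such a $\tau$, every $\beta<\alpha$ in $I_\tau$ belongs to $U_n$ for all $n\le|\tau|$. So $\alpha$ is in the closure of every $U_n$, and $\alpha\notin O'$.

Suppose that a rational interval $J$ containing $\alpha$ were disjoint from $O'$. Every $U_n$ would then be dense in $J$. For large $n$, the set $U_n\cup(\mathbb R-\overline J)$ would be a dense r.e. open set omitting $\alpha$, which is impossible. Hence $\alpha\in\partial O'$.

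Since $K$ computes $\gamma$, the translate $O=\{\beta-\gamma:\beta\in O'\}$ is as required. ∎

**Theorem 5.3.** *There is a limiting numbering of which every learner $\mathrm{BC}^m$-learns only finitely many members, for every $m$ and even from informant. There is an infinite r.e. class with the same property.*

**Proof.** The oracle $K'$ computes a $K$-generic real $G$. To do so it builds a shrinking sequence of intervals, entering the $e$-th $K$-r.e. open set at step $e$ if that set meets the current interval. By the Limit Lemma, $G$ is the limit of a $K$-recursive sequence of dyadic rationals $x_i$.

The numbers $r_i=x_i+3^{-i-1}$ are pairwise distinct and converge to $G$. So $L_i=Q_{r_i+\gamma}$ is a limiting numbering.

Given a learner and $m$, take $O$ from Proposition 5.2(c). The closed set $\partial O$ omits $G$, so it contains only finitely many $r_i$. The second assertion follows from Remark 2.5. ∎

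For the other two bounds we replace the single generic limit by a random one.

**Proposition 5.4.** *Let a dyadic rational $x_u$ be given for each binary string $u$. List the strings as $u_0,u_1,\ldots$ in length-lexicographic order and put $r_i=x_{u_i}+3^{-i-1}$. Suppose that $x_{R[n]}$ converges to an $A$-generic real with probability at least $1-\varepsilon$, where $\varepsilon\ge0$. Then the $r_i$ are pairwise distinct, and $\{i:r_i\in\partial O\}$ has upper density at most $2\varepsilon$ for every $A$-r.e. open $O$.*

**Proof.** Distinctness holds because $3^{-i-1}-3^{-j-1}$ is not dyadic for $i\ne j$.

Call $u_i$ *bad* if $r_i\in\partial O$, and let $p_n$ be the proportion of bad strings of length $n$. If $x_{R[n]}$ converges to an $A$-generic real, then $R$ has only finitely many bad prefixes, since $\partial O$ is closed. Fatou's lemma gives $\limsup_np_n\le\varepsilon$.

For $2^n\le N<2^{n+1}$, the first $N$ strings have length at most $n$. The number of bad strings among them is at most
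$$\sum_{k\le n}p_k2^k\le(2\varepsilon+o(1))N.\qquad ∎$$

To obtain a Friedberg numbering, the $x_u$ must be approximable from below. We achieve this with a $K$-recursive random process that only moves downwards.

**Theorem 5.5.** *There is a Friedberg numbering on which the $\mathrm{BC}^m$-success set of every learner has density zero, for every $m$ and even from informant.*

**Proof.** Let $O_0,O_1,\ldots$ list the $K$-r.e. open sets. Let $O_{e,s}$ be the part of $O_e$ enumerated in $s$ steps with oracle $K$.

**Construction.** We maintain a finite list $J_0=(0,1),J_1,\ldots,J_k$ of open intervals with dyadic endpoints, each containing the closure of the next. Some of them are marked. Let $y$ be the right endpoint of $J_k$. Initially $k=0$.

At stage $s=1,2,\ldots$, look for the least $e<k$ such that $J_{e+1}$ is unmarked and
$$O_{e,s}\cap J_e\cap(-\infty,y)\ne\emptyset.$$

- If there is one, delete $J_{e+1},\ldots,J_k$. Let $I$ be an interval with dyadic endpoints whose closure lies in the displayed set.
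- Otherwise put $e=k$ and let $I$ be the middle half of $J_k$.

Divide $I$ into $2^s$ equal open intervals and choose one at random as the new last interval $J_{e+1}$. Mark it in the first case only. The value of $y$ decreases at every stage. Let $x$ be its limit.

**The limit is almost surely $K$-generic.** Once $J_e$ has its final value, $J_{e+1}$ is defined at the next stage and is replaced at most once. So every $J_e$ reaches a final value, and $x$ lies in all the final intervals.

If the final $J_{e+1}$ is marked, then $x\in O_e$. Otherwise $O_e\cap J_e\cap(-\infty,x)=\emptyset$. Thus $x\in\partial O_e$ is possible only if $x$ is the right endpoint of a maximal open interval disjoint from $O_e$. There are only countably many such endpoints, and they do not depend on the coins.

A fixed real $z$ lies in the interval chosen at stage $s$ with probability at most $2^{-s}$. By the Borel–Cantelli lemma, it almost surely lies in only finitely many chosen intervals. Since $x$ lies in infinitely many, $x=z$ has probability zero. Hence $x$ is almost surely $K$-generic.

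**The numbering.** Let $y_u$ be the value of $y$ after all stages that can be carried out with the finite coin sequence $u$. This function is $K$-recursive. Take a recursive dyadic approximation $y_{u,t}$ to it, and put
$$x_u=\max_{t\ge|u|}\ \min_{v\text{ a prefix of }u}y_{v,t}.$$
For large $t$ the minimum equals $y_u$. So the maximum exists, $x_u\ge y_u$, and $x_u$ is uniformly approximable from below.

For fixed $R$ and $k$, and all sufficiently large $n$, we have
$$x\le y_{R[n]}\le x_{R[n]}\le y_{R[k]}.$$
Therefore $x_{R[n]}$ converges to $x$.

Define $r_i$ as in Proposition 5.4. The languages $Q_{r_i+\gamma}$ are distinct and uniformly r.e. The theorem follows from Proposition 5.2(c) and Proposition 5.4 with $\varepsilon=0$. ∎

**Theorem 5.6.** *Let $\varepsilon>0$. There is an indexed numbering on which every Ex-success set has upper density at most $\varepsilon$. There is a limiting numbering on which every $\mathrm{BC}^*$-success set has upper density at most $\varepsilon$.*

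**Proof.** Let $A=K$ for the first assertion and $A=K'$ for the second. List the $A$-r.e. open sets as $O_0,O_1,\ldots$. For completeness we give the Kurtz–Kautz construction, in the form of the "fireworks" argument presented in [17].

**Producing a generic real.** Fix a recursive sequence of powers of two $b_e$ with $\sum_e1/b_e\le\varepsilon/2$. Choose the numbers $c_e\in\{1,\ldots,b_e\}$ independently and uniformly. Maintain an open interval $J$ with dyadic endpoints, initially $(0,1)$, and visit every $e$ infinitely often.

At the first visit, $e$ starts a *trial* by storing $J_e=J$. At a later visit, it starts a new trial if the enumeration so far shows that $O_e$ meets $J_e$. When $e$ starts trial number $c_e$, suspend everything until $O_e$ is seen to meet $J$. Then shrink $J$ into $O_e$ and allow $e$ no further trials. After each visit, replace $J$ by its middle half.

If no suspension lasts forever, the intervals shrink to a real $x$. For each $e$, either $x\in O_e$, or the last stored $J_e$ contains $x$ and is disjoint from $O_e$. So $x$ is $A$-generic.

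Fix all choices except $c_e$, and suppose that $c_e=c$ causes an endless suspension at $e$. With any larger value of $c_e$, the run is the same up to trial $c$ of $e$, and no further trial of $e$ starts. So at most one value of $c_e$ causes an endless suspension at $e$. The total probability of failure is therefore at most $\varepsilon/2$.

**The numbering.** Take an approximation $A_n$ to $A$ that is recursive if $A=K$ and $K$-recursive if $A=K'$. Run the procedure for $|u|$ steps with coins $u$ and oracle $A_{|u|}$, and let $x_u$ be the midpoint of the current interval.

Whatever the oracle, the intervals are nested. Each finite part of the true run with coins $R$ is reproduced for $u=R[n]$ once $n$ is large. Hence $x_{R[n]}$ converges to $x$ whenever the true run succeeds.

Define $r_i$ as in Proposition 5.4 and put $L_i=Q_{r_i}$. This numbering is indexed if $A=K$ and limiting if $A=K'$. Now apply Proposition 5.4 together with Proposition 5.2(a) or (b). ∎

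The proof of Proposition 3.2(b) converts every $K$-recursive Ex-learner into a $\mathrm{BC}^*$-learner. Theorem 5.6 therefore shows that even the halting oracle cannot replace the coins in Theorem 4.1. We finish with the limits of the entries "nearly all".

**Proposition 5.7.**

(a) *There is an indexed numbering on which every $\mathrm{BC}^*$-success set has upper density below $1$, even for nonrecursive learners.*

(b) *There is an indexed numbering on which every $\mathrm{BC}^*$-success set has lower density $0$, even for nonrecursive learners.*

(c) *There is a limiting numbering on which every probabilistic learner, with positive probability, Ex-learns only finitely many languages.*

**Proof.** All three numberings have the form $Q_{r_i}$ with distinct rationals $r_i$. By Remark 2.6, a learner that $\mathrm{BC}^*$-learns $Q_r$ fails on all $Q_\beta$ with $\beta$ in some interval $(a,r)$.

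(a) Take a recursive sequence $r_i$ that is uniformly distributed in $(0,1)$. Learning one member forces failure on a set of positive density.

(b) Let $j(n)<n$, for $n\ge1$, be a recursive function that takes every value infinitely often. Put $r_0=0$. For $n!\le i<(n+1)!$, choose new rationals $r_i\in(r_{j(n)}-1/n,\ r_{j(n)})$. Learning one member forces failure on infinitely many entire blocks.

(c) Take the sequence $r_i\to G$ from Theorem 5.3, and let $M$ be probabilistic. Let $O$ be the union of the rational intervals that are traps for $M^R$ with positive probability, in the sense of Proposition 5.2(a).

An interval $(a,b)$ qualifies iff there are $\sigma$ over $Q_a$ and an index $p$ such that $b\in W_p$ and the set
$$\{R:M^R(\sigma\tau)=p\text{ for all }\tau\text{ over }Q_b\}$$
has positive measure. This set is effectively closed, so its measure is $K$-computable. Hence $O$ is $K$-r.e.

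If $G\in O$, then with positive probability $M^R$ fails on all cuts near $G$, and so on almost all $Q_{r_i}$.

Otherwise, by genericity, $G$ has a neighbourhood disjoint from $O$. If $Q_{r_i}$ is learned with positive probability, then some fixed sequence is locking with positive probability, and $r_i$ lies in the closure of $O$. This holds for only finitely many $i$. So in this case $M^R$ almost surely learns only finitely many members. ∎
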